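# Learning Orthogonal Multi-Index Models: A Sharp Memory–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren and Lee proved that online SGD learns $f(x)=\sum_{k=1}^P\phi(v_k\cdot x)$, with orthonormal $v_k\in\mathbb R^d$, from $\tilde O(dP^{L-1})$ samples. Here $L$ is the first Hermite degree of $\phi$ above two. Their algorithm trains each neuron separately. We determine how much any other one-pass rule can gain when $\phi$ is an even polynomial, $d=P$, and the label noise has the size of the signal up to logarithms.

Suppose neurons interact only within groups of size $r\le\sqrt P/\mathrm{polylog}\,P$. With Gaussian noise, finding even one direction takes $\tilde\Theta(P^{\min(L,5)}/r)$ samples, where for $L\ge8$ the upper bound is for generic links. With worst-case centered noise it takes $\tilde\Theta(P^{L/2+2}/r)$. The lower bounds are unconditional and apply to every learner with $\tilde O(rP)$ bits of memory. Thus, among separately trained neurons, the Ren–Lee rate is optimal exactly when $L=4$.

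## 1 Introduction

A wide two-layer teacher is often learned in two steps: first the span of its neurons, then the neurons themselves. Ren and Lee [RL24] made this precise for orthonormal teachers with link $\phi=\hat\phi_2h_2+\sum_{l\ge L}\hat\phi_lh_l$. The quadratic term reveals the span, and the $L$-th order term separates the directions. The case $d=P$ isolates the second step, and there their bound is $\tilde O(P^L)$.

Single-index theory suggests two improvements. Smoothing lowers the exponent $L-1$ to $L/2$ using one neuron [DNGL23]. Since the label has variance of order $P$, this suggests a rate of $P^{L/2+1}$. Transforming the label can lower the exponent further [DPLB24].

We show that neither device helps when $L=4$, which is the generic case for an even link, and we find what can be achieved when $L>4$. The obstruction is the identity $\sum_kv_kv_k^\top=I$. Smoothing moves signal from degree $L$ down to degree two, where this identity erases it. To do better, neurons have to share information.

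**Theorem 1.1** (Informal version of Theorems 2.1 and 2.2). *Let $\phi$ be an even polynomial, let $d=P$, and let the noise variance be $P\,\mathrm{polylog}\,P$. For $1\le r\le\sqrt P/\mathrm{polylog}\,P$, the number of samples needed to find one direction in one pass with $\tilde O(rP)$ bits is, up to logarithms:*

| | $L=4$ | $L=6$ | $L\ge8$ |
|---|---|---|---|
| Upper bound of [RL24] ($r=1$) | $P^4$ | $P^6$ | $P^L$ |
| Optimal, Gaussian noise | $P^4/r$ | $P^5/r$ | $P^5/r$ (generic $\phi$) |
| Optimal, worst-case centered noise | $P^4/r$ | $P^5/r$ | $P^{L/2+2}/r$ |

**Organization.** Section 2 states the results. Section 3 explains the lower bound for an idealized learner, and Section 4 gives the lemma that handles arbitrary learners. Section 5 lists limitations. All proofs are in the appendix.

### 1.1 Related work

The closest lower bounds are those of Dudeja and Hsu [DH22]. They bound the product of samples, passes and memory for rank-one tensor PCA, and for non-Gaussian component analysis at small signal-to-noise ratio. They also show that asymmetric tensor PCA requires overparameterization. Further memory bounds for a hidden direction appear in [MST26]. Our setting has $P$ dependent directions, and the bound must persist long after the memory has become informative about them jointly.

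For sums of nearly orthogonal ridge functions, [OSSW24] prove a correlational statistical query bound of order $Pd^{L/2}$. Spherical harmonics give statistical query and low-degree bounds for models with few indices [JKMS25, LM26], and [BS26] prove lower bounds for vanilla SGD. At extensive width, [ZBG26] predict by non-rigorous methods that SGD specializes after about $P^L$ samples. The role of powers of the link in wide models is studied in [OSSW24, DKLM26].

We use the branching program model of [Raz16, GRT18]. Our entropy estimate conditions on an earlier and a later state, in the spirit of [BGW20]. The combination of a resolvent identity, local resampling and induction on scales comes from random matrix theory [BKY17]. Our algorithm uses partial traces [HSSS16] and the noisy power method [HP14], and it preserves an initial gap as in [RL24].

### 1.2 Our contributions

- We prove unconditional lower bounds for directional recovery. They cover every activation, loss, label transformation, step-size schedule and momentum rule within the memory budget.
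- We give a polynomial-time algorithm that matches them. It shows that coupling $r$ neurons saves a factor of $r$ in samples.
- We prove a general comparison lemma for memory-bounded learners (Lemma 4.1). It shows that a learner is ignorant of one part of a parameter even when the other parts determine it.

## 2 Setup and main result

**Notations.** We write $a\wedge b$, $a\vee b$ and $a_+$ for minimum, maximum and positive part, and $\nu g=\int g\,d\nu$. For a tensor, $\|A\|_\infty$ is its largest absolute entry. Implicit constants depend only on $\phi$, and $P$ is large. A quantity is *negligible* if it is at most $P^{O(1)}e^{-\log^3P}$. An event holds *w.h.p.* if its complement has negligible probability.

### 2.1 Input and target function

Let $x\sim\mathcal N(0,I_P)$, let $V=(v_1,\dots,v_P)\in O(P)$, and put $f_V(x)=\sum_k\phi(v_k\cdot x)$.

**Assumption 1.** The link $\phi=\hat\phi_2h_2+\sum_{l=L}^q\hat\phi_lh_l$ is a fixed even polynomial, with $L\ge4$ and $\hat\phi_L\ne0$. The $h_l$ are the normalized Hermite polynomials, and $q$ is even.

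We consider two kinds of labels with noise level $\sigma$.

- *Gaussian labels:* $y=f_V(x)+\sigma g$, with $g\sim\mathcal N(0,1)$ independent of $x$.
- *One-bit labels:* $y\in\{\pm\sigma\}$ has conditional mean $f_V(x)$. On the rare event $|f_V(x)|>\sigma/2$ we set $y=f_V(x)$.

The labels in [RL24] are noiseless. Their first-layer analysis uses the labels through the mean and tail estimates of their Lemma 2.1. Noise with $\sigma^2=\tilde O(P)$ changes these estimates only by logarithms.

### 2.2 Learner model

An *$(s,N)$-learner* reads $N$ independent samples in order and keeps one of $2^s$ states. The next state is an arbitrary measurable function of the time, the current state, the current sample and a random seed. The output is a unit vector $\hat v$ determined by the last state and the seed. Computation is unrestricted.

A neuron of [RL24] is updated from its own weights and the current sample. Stored to logarithmic precision, it is a learner with $s=\tilde O(P)$. A group of $r$ interacting neurons has $s=\tilde O(rP)$.

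### 2.3 Main result

Put $L_*=L\wedge5$ for Gaussian labels and $L_*=L/2+2$ for one-bit labels.

**Theorem 2.1** (Main Theorem). *There is a constant $C_0=C_0(\phi)$ with the following property. Let $V$ be Haar distributed, and suppose*
$$\sqrt P\log^{C_0}P\le\sigma\le P^2,\qquad P\le s\le\frac{\sigma P}{\log^{C_0}P},\qquad sN\le\frac{\sigma^2P^{L_*}}{\log^{C_0}P}.$$
*Then every $(s,N)$-learner satisfies $\max_k|\hat v\cdot v_k|\le\log^2P/\sqrt P$ with probability at least $1-e^{-\log^2P}$.*

**Theorem 2.2** (Matching upper bound). *Let $1\le r\le P$ and $\sqrt P\le\sigma\le P^2$. There is a polynomial-time learner with $\tilde O(rP)$ bits that, for every $V$, achieves $\max_k|\hat v\cdot v_k|=1-o(1)$ with probability $1-o(1)$. It uses*

*(a) $\tilde O(\sigma^2P^{L/2+1}/r)$ samples, whenever $\mathbb E[y\mid x]=f_V(x)$ and $\|y\|_{L^p}\le p^{O(1)}\sigma$ for $p\ge2$;*

*(b) $\tilde O(\sigma^4P^3/r)$ samples, for Gaussian or noiseless labels, provided $\mathbb E[(\phi-\hat\phi_2h_2)^2h_4]\ne0$.*

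*Running $O(P\log P)$ independent copies on the same stream finds all directions with probability $1-o(1)$.*

The condition in (b) holds when the $\hat\phi_l$ with $l\ge L$ share a sign, since $\mathbb E[h_lh_{l'}h_4]\ge0$ with strict inequality for $l=l'$. It therefore fails only on a quadric of coefficient vectors.

**Remark** (Networks). By a union bound, Theorem 2.1 holds simultaneously for polynomially many neurons $\hat v_i$ trained in separate groups. Training the second layer does not repair this. If $\|a\|_1\le P^{3/2}$, projecting onto Hermite degree $L$ gives
$$\mathbb E_x\Big(f_V-\sum_ia_i\phi(\hat v_i\cdot x)\Big)^2\ge\hat\phi_L^2\Big(P-2\|a\|_1\frac{\log^4P}{P}\Big)=(1-o(1))\hat\phi_L^2P.$$

**Remark** (Ambient dimension). Theorem 2.1 holds for any $d\ge P$, even with the span given for free, because the other coordinates of $x$ can be put into the seed. For $L=4$ and $d=\tilde O(P)$, it matches the bound $dP^3$ of [RL24].

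## 3 The linear measurement analysis

This section is heuristic, and no proof depends on it. Take $\phi=h_2+h_4$, so that a sample is a noisy view of $T=\sum_kv_k^{\otimes4}$. Consider a learner that uses each sample to measure $\langle A,T\rangle$ for $s$ orthonormal tensors $A$, each with noise $\sigma$. The traces of $T$ are known, so we may take $A$ traceless.

A generic unit tensor has entries of size $P^{-2}$ in the basis $V$, so $|\langle A,T\rangle|\approx P^{-3/2}$. The state therefore starts to depend on $V$ at $sN\approx\sigma^2P^3$. A comparison with pure noise stops here, a factor $P$ short. Nor can we isolate $v_1$ by revealing the other directions, since they determine it up to sign.

Instead, we reflect the basis so that $v_1$ moves to a fresh random vector $u$. Every other direction moves by about $P^{-1/2}$, and $\langle A,T\rangle$ changes by roughly
$$A[u^{\otimes4}]-A[v_1^{\otimes4}]+4\sum_{k>1}(u\cdot v_k)\,A[v_1-u,v_k,v_k,v_k]+\cdots.$$
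Up to logarithms, this is at most the largest entry of $A$ in the basis $V$. We obtain two statements that support each other.

1. If all entries of all measurements are $\tilde O(P^{-2})$, then resampling a few directions goes unnoticed until $sN\approx\sigma^2P^4$.
2. If resampling goes unnoticed, then each entry is $\tilde O(P^{-2})$. Indeed, an entry involves at most four directions, and these are independent of the run on the resampled teacher.

## 4 From linear measurements to arbitrary learners

A learner with $\tilde O(P)$ bits can hold the current sample, so its full history reveals $V$. We must use the fact that it forgets. The right substitute for a measurement is the probability $b(z)$ of reaching a given later state, as a function of the current sample $z$. This function depends on $V$ through the later samples. We control that dependence by induction on the length of the time interval.

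### 4.1 A comparison lemma for memory-bounded learners

Let $\nu_V$ be sample laws whose densities with respect to a reference law $\nu_0$ lie in $[1/3,3]$. For $\theta,\kappa>0$ and bounded $b$, define
$$\|b\|_*=\sup\big\{|\nu_0(bg)|:\ \nu_0g=0,\ |g|\le1,\ \nu_0|g|^p\le p!\,\theta^2\kappa^{p-2}\text{ for all integers }p\ge2\big\}.$$

All seminorms below are required to be at most $P^{O(1)}\nu_0|b|$. For random seminorms $S,S'$, write *$S\preceq S'$ given $V$* if
$$\mathbb E\Big[\sum_c\big(S(b_c)-S'(b_c)\big)_+\,\Big|\,V\Big]$$
is negligible, uniformly over $V$ and over finite families $b_c\ge0$ with $\sum_cb_c\le1$ that are determined by $V$.

Three rules follow from the definition.

- It suffices that $S(b)\le S'(b)$ w.h.p. for each fixed $b$.
- If $\mathbb E[\nu_0|g|\mid V]$ is negligible, then $|\nu_0(bg)|\preceq0$.
- The relation is transitive, and survives polynomial multiples and sums or maxima of polynomially many terms.

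**Lemma 4.1** (Comparison lemma). *Let $V$ and $(W_\alpha)_{\alpha\in\mathcal A}$ be random parameters. For each parameter value $V$, let $D_{V,\alpha}$ be seminorms and put $D_V=\max_\alpha D_{V,\alpha}$. Suppose that $1\le|\mathcal A|,N,K\le P^{O(1)}$ and that, for every $\alpha$,*

- *(C1) $\ |\nu_{W_\alpha}b-\nu_Vb|\vee D_{W_\alpha}(b)\preceq KD_V(b)$ given $V$;*
- *(C2) $\ D_{V,\alpha}(b)\preceq K\|b\|_*+\frac1{16K}D_{W_\alpha}(b)$ given $W_\alpha$.*

*Let $s\ge P$ and $\theta\sqrt{Ns}+\kappa s\le1/(400K^2)$. If $\pi^V$ is the law of the last state of a deterministic $(s,N)$-learner under $\nu_V$, then for every $\alpha$,*
$$\mathbb E\sum_c\big(\pi^V(c)-\tfrac32\pi^{W_\alpha}(c)\big)_+\le e^{-\frac12\log^3P}.$$

### 4.2 Sample complexity of one-pass learning

In our application $\alpha$ is a short list of indices, and $W_\alpha$ is $V$ with those directions resampled. The seminorm $D_{V,\alpha}(b)$ is the size of the $\alpha$-entry of the measurement $b$. Conditions (C1) and (C2) correspond to the two statements of Section 3. We verify them with
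$$\theta=\sigma^{-1}P^{-L_*/2},\qquad\kappa=(\sigma P)^{-1}.\tag{1}$$
For one-bit labels the likelihood is affine in $f_V$, and the verification is short. For Gaussian labels it contains all powers of $f_V$, which is why label transformations can help. We then also track entries multiplied by such powers.

## 5 Conclusion and limitations

For even polynomial links and separately trained neurons, the exponent $L$ of [RL24] cannot be lowered when $L=4$. For $L\ge6$ it can generically be lowered to $5$, and no further, under Gaussian noise. Interaction within groups of size $r$ saves exactly a factor $r$.

The lower bound needs noise whose variance exceeds that of $f_V$ by a polylogarithmic factor. We do not prove it for noiseless labels. At this noise level it covers memory up to about $P^{3/2}$, and it covers the whole range up to $P^2$ only when $\sigma\ge P\,\mathrm{polylog}\,P$. We also do not treat non-polynomial or non-even links, several passes, or the optimal rate when $d$ is polynomially larger than $P$.

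## A Preliminaries

In Appendices A and B, $K$ denotes a power of $\log P$ that may change between occurrences and does not depend on $C_0$. All harmonic degrees and tensor orders are bounded in terms of $q$. By hypercontractivity, a bounded-degree polynomial in $x$ is w.h.p. at most $K$ times its $L^2$ norm.

### A.1 Spherical harmonics

Write $x=\rho\omega$ with $\|\omega\|^2=P$. Let $\mathcal H_\ell$ be the space of degree-$\ell$ spherical harmonics in $\omega$, so $\dim\mathcal H_\ell\asymp P^\ell$. Hypercontractivity and the addition formula give
$$\|Y\|_{L^p}\le(p\wedge P)^{\ell/2}\|Y\|_{L^2}\qquad(Y\in\mathcal H_\ell,\ 2\le p\le\infty).\tag{2}$$

Let $\chi[u_1,\dots,u_\ell]$ be the projection of $\prod_i(u_i\cdot\omega)$ onto $\mathcal H_\ell$. It is symmetric and multilinear in the $u_i$. For $\alpha\in[P]^\ell$, put $|\alpha|=\ell$ and $\chi^V_\alpha=\chi[v_{\alpha_1},\dots,v_{\alpha_\ell}]$. We write $k^\ell=(k,\dots,k)$, and $\alpha\beta$ for concatenation.

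**Lemma A.1.** *(a) W.h.p. over $x$, $|\chi^V_\alpha|\le K$ for all $\alpha$. Also $\|\chi^V_{k^\ell}\|_{L^2}\asymp1$.*

*(b) If $|\alpha|$ and $|\beta|$ are even, then $\chi^V_\alpha\chi^V_\beta$ is a combination of functions $\chi^V_\gamma$ with $|\gamma|\le|\alpha|+|\beta|$ even. The absolute coefficients sum to $O(1)$.*

*(c) For even $\ell$ and $|\beta|$, the same is true of $\sum_k(\chi^V_{k^\ell}\chi^V_\beta-\chi^V_{k^\ell\beta})$, with $|\gamma|\le\ell+|\beta|$.*

*Proof.* Take $V=I$ and $m_\alpha=\prod_i\omega_{\alpha_i}$. On $\|\omega\|^2=P$, the classical formula for harmonic projection reads
$$\chi_\alpha=\sum_{i\ge0}\frac{(-1)^i}{2^i\,i!}\,\frac{P^i}{\prod_{j=1}^i(P+2|\alpha|-2-2j)}\,\Delta^im_\alpha .$$
The coefficients are within $O(1/P)$ of those of the product Hermite polynomial $\mathrm{He}_\alpha=e^{-\Delta/2}m_\alpha$. This gives (a).

Both families are unitriangular bases for the span of the even-degree divisors of $m_{\alpha\beta}$, a space of bounded dimension. This gives (b), with coefficients within $O(1/P)$ of the Hermite ones.

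If $k$ does not occur in $\beta$, then $\mathrm{He}_{k^\ell}\mathrm{He}_\beta=\mathrm{He}_{k^\ell\beta}$, so this $k$ contributes $O(1/P)$ in (c). There are $O(1)$ other values of $k$. ∎

For a unit vector $v$, the function $\chi[v,\dots,v]$ is a multiple of the zonal harmonic. Hence
$$\mathbb E_\omega\big[Y\,\chi[v,\dots,v]\big]=\varsigma_\ell\,Y(\sqrt Pv)\quad(Y\in\mathcal H_\ell),\qquad|\varsigma_\ell|\asymp P^{-\ell/2}.\tag{3}$$

**Lemma A.2.** *There are polynomials $\psi_\ell$ in $\rho^2$, independent of $V$, such that*
$$f_V=P\psi_0+\sum_{\ell=4,6,\dots,q}\psi_\ell\sum_k\chi^V_{k^\ell},\qquad\mathbb E\psi_\ell^2=O\big(P^{-(L-\ell)_+/2}\big)\ \text{ for }\ell\ge4.$$

*Proof.* Expand $\phi(v\cdot x)=\sum_{\ell\text{ even}}\psi_\ell\,\chi[v,\dots,v]$ and sum over $v=v_k$. The degree-two term vanishes because $\sum_k\chi[v_k,v_k]=\|\omega\|^2-P=0$.

Now regard
$$\mathbb E[\phi(v\cdot x)\phi(v'\cdot x)]=\sum_l\hat\phi_l^2(v\cdot v')^l$$
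as a function of a uniform unit vector $v'$. By (3), its degree-$\ell$ harmonic component has $L^2$ norm $\asymp P^{-\ell/2}\mathbb E\psi_\ell^2$. For $\ell\ge4$, only the terms with $l\ge\ell\vee L$ contribute to this component, and each has norm $O(P^{-l/2})$. ∎

### A.2 Resampling a few directions

Let $k_1,\dots,k_m$ be the distinct indices in $\alpha$. Draw independent $g_1,\dots,g_m\sim\mathcal N(0,I_P)$, and let $u_1,\dots,u_m$ be their Gram–Schmidt orthonormalization. Choose measurably an orthogonal matrix $R_\alpha$ that sends each $e_{k_i}$ to $u_i$ and fixes every vector orthogonal to all the $e_{k_i}$ and $g_i$. Put
$$W_\alpha=VR_\alpha^{-1}.$$
Since $V$ is Haar, $R_\alpha$ is independent of $V$ and is also independent of $W_\alpha$. In particular, **given $W_\alpha$, the directions $v_{k_i}=W_\alpha u_i$ form a uniformly random frame.**

**Lemma A.3.** *Let $R$ be $R_\alpha$ or $R_\alpha^{-1}$. Let $\mathcal T$ be a tensor product of $O(1)$ factors, each of the form $Re_k$ or $\sum_k\big((Re_k)^{\otimes\ell}-e_k^{\otimes\ell}\big)$. For every fixed tensor $A$, w.h.p. $|\langle A,\mathcal T\rangle|\le K\|A\|_\infty$.*

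*Proof.* Let $z_1,\dots,z_{2m}$ list the vectors $e_{k_i}$ and $g_i/\sqrt P$. W.h.p. their Gram matrix is $I+o(1)$. Then $R=I+\sum_{a,b}\gamma_{ab}z_az_b^\top$ with $|\gamma_{ab}|\le3$.

Substitute $Re_k=e_k+\sum_{a,b}\gamma_{ab}(z_b)_kz_a$ and expand. In a factor that sums over $k$, the term containing no $z$ cancels, so $k$ always appears as a coordinate index of some $z_b$. Hence $\langle A,\mathcal T\rangle$ is a sum of $O(1)$ bounded multiples of expressions $A'[z_{a_1},\dots,z_{a_n}]$. Here $A'$ is deterministic, and each of its entries is zero or an entry of $A$.

All mixed moments of the coordinates of the $z_a$ are nonnegative. So for even $p$,
$$\mathbb E\,A'[z_{a_1},\dots,z_{a_n}]^p\le\|A\|_\infty^p\,\mathbb E\prod_i(\mathbf 1\cdot z_{a_i})^p\le\|A\|_\infty^p(np)^{np/2},$$
because each $\mathbf 1\cdot z_a$ is either $1$ or a standard Gaussian. Apply Markov's inequality with $p=2\lceil\log^3P\rceil$. ∎

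### A.3 Test functions

From now on a sample is a pair $(x,\xi)$, with $\xi$ independent of $x$ under $\nu_0$. The parameters $\theta\le\kappa$ are given by (1). Let $\Pi$ remove the harmonic components of degree at most two in $\omega$, for each fixed $(\rho,\xi)$. It has norm $P^{O(1)}$ on $L^1$ and on $L^\infty$. For functions, write
$$\langle b,g\rangle=\nu_0(b\,\Pi g).$$

**Lemma A.4.** *(a) If $|g|\le K\theta$, then $|\langle b,g\rangle|\le K\|b\|_*$.*

*(b) Fix $b$, a function $B$ with $|B|\le5$, and $\alpha$ with $\ell=|\alpha|\ge4$. Let $0<w\le K(\sigma^{-1}\wedge\theta P^{\ell/2})$. If the directions indexed by $\alpha$ form a uniform frame, then w.h.p. $w|\langle b,B\chi^V_\alpha\rangle|\le K\|b\|_*$.*

*Proof.* (a) Applying (2) to $g-\Pi g$ gives $\|\Pi g\|_{L^p}\le K\theta(p\wedge P)$. Since $\theta\le\kappa$, the function $\Pi g/K$ is admissible in the definition of $\|\cdot\|_*$.

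(b) Let $\Lambda$ be the supremum of $\langle b,BY\rangle$ over $Y\in\mathcal H_\ell$ with $\|Y\|_{L^2}=1$. By polarization, $\chi^V_\alpha$ is a bounded combination of $O(1)$ functions $\chi[v,\dots,v]$, each with $v$ uniform. By (2) and (3), w.h.p.
$$|\langle b,B\chi_\alpha^V\rangle|\le KP^{-\ell/2}\Lambda.$$

For a unit $Y$, put $g=wP^{-\ell/2}\Pi(BY)$. It has mean zero, and (2) gives $\|g\|_{L^p}=O\big(wP^{-\ell/2}(p\wedge P)^{\ell/2}\big)$. Therefore
$$\|g\|_{L^4}\le K\theta,\qquad\|g\|_{L^p}\le Kp\kappa,\qquad|g|\le K/\sigma.$$
By Cauchy–Schwarz, $\nu_0|g|^p\le\|g\|_{L^4}^2\|g\|_{L^{2p-4}}^{p-2}$ for $p\ge3$. So $g/K$ is admissible, and $wP^{-\ell/2}\Lambda\le K\|b\|_*$. ∎

## B Verifying the conditions of the comparison lemma

For even $4\le\ell\le q$, define
$$\lambda=\frac{K_0}\sigma,\qquad\lambda_\ell=\lambda P^{-(L-\ell)_+/4},\qquad\bar\psi_\ell=\frac{\psi_\ell\log^2P}{\sigma\lambda_\ell}.$$
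By Lemma A.2 we can fix a power $K_0$ of $\log P$, independent of $C_0$, such that w.h.p. all $|\bar\psi_\ell|\le1$. Put
$$F_V=\frac{\log^2P}{\sigma}(f_V-P\psi_0)=\sum_\ell\lambda_\ell\bar\psi_\ell\sum_k\chi^V_{k^\ell}.\tag{4}$$
Both $f_V$ and $f_V-P\psi_0$ have $L^2$ norm $O(\sqrt P)$. So for large $C_0$, w.h.p. $|f_V|\le\sigma/2$ and $|F_V|\le1/2$. Moreover $\lambda\sqrt P\le K_0\log^{-C_0}P\le1$.

Let $\mathcal G$ be the event that $|\xi|\le\log^2P$ and all $|\bar\psi_\ell|\le1$. It depends only on $(\rho,\xi)$.

### B.1 One-bit labels

Let $\xi=y/\sigma$, and let $\xi$ be a uniform sign under $\nu_0$. Let $\nu_V$ have density $1+\xi f_V/\sigma$, with $f_V/\sigma$ clipped to $[-1/2,1/2]$. It is within negligible total variation of the true law.

Let $\mathcal A$ consist of all $\alpha$ with $4\le|\alpha|\le q$ even. For $|\alpha|=\ell$, put
$$B_\ell=\mathbf 1_{\mathcal G}\,\xi\,\bar\psi_\ell,\qquad D_{V,\alpha}(b)=\lambda_\ell\,|\langle b,B_\ell\chi^V_\alpha\rangle|.$$
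Write $W=W_\alpha$. Up to an error that is $\preceq0$,
$$\nu_Wb-\nu_Vb=\frac1{\log^2P}\sum_\ell\lambda_\ell\Big\langle b,\ B_\ell\sum_k\big(\chi^W_{k^\ell}-\chi^V_{k^\ell}\big)\Big\rangle.$$
Apply Lemma A.3 to the tensors with entries $\lambda_\ell\langle b,B_\ell\chi^V_\beta\rangle$, $\beta\in[P]^\ell$. By multilinearity of $\chi$, this gives both parts of (C1).

For $\ell\ge4$ we have $\lambda_\ell\le K_0(\sigma^{-1}\wedge\theta P^{\ell/2})$. So Lemma A.4(b) gives (C2).

### B.2 Gaussian labels

Let $\xi=(y-P\psi_0)/\sigma$, a change of variables that does not depend on $V$. Under $\nu_0$, let $\xi\sim\mathcal N(0,1)$. The true density is
$$\exp\Big(\frac{\xi F_V}{\log^2P}-\frac{F_V^2}{2\log^4P}\Big)=\sum_{j\ge0}c_j(\xi)F_V^j,$$
where $|c_j|\le5$ on $\mathcal G$ by Cauchy's estimate. On $\mathcal G\cap\{|F_V|\le1/2\}$ the density lies in $[1/2,2]$, and this set holds w.h.p. under both laws. Define $\nu_V$ by replacing the density with $1$ off this set and renormalizing. This is a negligible change in total variation.

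Let $J=\lceil2\log^3P\rceil$, and let $\bar F_V$ be $F_V$ clipped to $[-1/2,1/2]$. A *multiplier* is a function
$$B^V=\mathbf 1_{\mathcal G}\,c_i(\xi)\,\mathsf m(\bar\psi_4,\dots,\bar\psi_q,\bar F_V),$$
where $i\le J$ and $\mathsf m$ is a monic monomial of degree at most $J$. There are at most $K$ multipliers, and $|B^V|\le5$.

Up to negligible $L^1$ error, the density of $\nu_V$ is a sum of $J+1$ multipliers. Each multiplier is invariant under signed permutations of $V^\top\omega$, and no nonzero harmonic of degree one or two has this invariance. Hence
$$\Pi(B^W-B^V)=B^W-B^V.\tag{5}$$

For even $\ell$, define weights
$$w_0=w_2=\frac1P,\qquad w_4=\begin{cases}\lambda,&L=4,\\ \lambda P^{-1/2},&L\ge6,\end{cases}\qquad w_\ell=\lambda P^{-(\ell-2q)_+/(2q)}\quad(\ell\ge6).$$
Using $\lambda\sqrt P\le1$, one checks directly that:

- (W1) $\lambda_\ell\le w_\ell\wedge w_{\ell+2}$ for $4\le\ell\le q$.
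- (W2) $\lambda^iw_\ell\le\lambda\sqrt P\,w_{\ell'}$ whenever $i\ge1$, $\ell\ge4$ and $\ell'\le\ell+iq$.
- (W3) $w_\ell\le K(\sigma^{-1}\wedge\theta P^{\ell/2})$ for $\ell\ge4$. Also $\lambda^6\le K\theta$, and $w_\ell\le K\theta$ for $\ell\ge8q$.

Let $\mathcal A$ consist of all $\alpha$ with $4\le|\alpha|\le13q$ even, and put
$$D_{V,\alpha}(b)=\|b\|_*\vee w_{|\alpha|}\max_B|\langle b,B^V\chi^V_\alpha\rangle|,\qquad M^V_\ell(b)=\max_{B,\ |\beta|=\ell}|\langle b,B^V\chi^V_\beta\rangle|.$$

**Lemma B.1.** *Given $V$, we have $w_\ell M^V_\ell\preceq O(1)D_V$ for all even $\ell\le13q$.*

*Proof.* For $\ell\ge4$ this holds by definition. Let $|\beta|\in\{0,2\}$ and $M=M_0^V\vee M_2^V$. If $B^V$ has no factor $\bar F_V$, then $\Pi(B^V\chi^V_\beta)=0$.

Otherwise, replace one factor $\bar F_V$ by the right side of (4), at negligible $L^1$ cost. Exchanging $\bar F_V$ for $\bar\psi_\ell$ produces another multiplier. Lemma A.1(c) and (W1) give
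$$M\preceq\sum_{\ell=4,6,\dots,q}\lambda_\ell\Big(P\,(M^V_\ell\vee M^V_{\ell+2})+O(1)\max_{\ell'\le q+2}M^V_{\ell'}\Big)\le O(P)D_V+O(\lambda)M.$$
Absorb the last term into the left side. ∎

**Lemma B.2.** *Let $V'=VR$, where $R\in\{R_\alpha,R_\alpha^{-1}\}$ is independent of $V$. Given $V$, for every multiplier and every $\beta\in\mathcal A$,*

*(a) $|\langle b,B^{V'}-B^V\rangle|\preceq KD_V(b)$;*

*(b) $w_{|\beta|}\,|\langle b,(B^{V'}-B^V)\chi^{V'}_\beta\rangle|\preceq K\|b\|_*+K\lambda\sqrt P\,D_V(b)$.*

*Proof.* Put $\Delta_\ell=\sum_k(\chi^{V'}_{k^\ell}-\chi^V_{k^\ell})$. Apply Lemma A.3 to the tensor with entries $\chi^V_\gamma(x)$, and use Lemma A.1(a). W.h.p. over $(x,R)$, we have $|\Delta_\ell|\le K$ and $|\chi_\beta^{V'}|\le K$, and neither $F_V$ nor $F_{V'}$ is clipped. All functions below are polynomially bounded, so altering them off this event costs an error $\preceq0$.

Suppose $B^V$ contains the power $\bar F_V^{\,j}$. On this event, Taylor's formula and (4) give
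$$B^{V'}-B^V=\sum_{i=1}^{5\wedge j}\binom ji\sum_{\ell_1,\dots,\ell_i}\tilde B^V\prod_{n=1}^i\lambda_{\ell_n}\Delta_{\ell_n}+O(K\lambda^6).$$
Here $\tilde B^V$ is the multiplier obtained by exchanging $i$ factors $\bar F_V$ for $\bar\psi_{\ell_1},\dots,\bar\psi_{\ell_i}$, and $\binom ji\le J^5\le K$. By (W3) and Lemma A.4(a), the remainder contributes at most $K\|b\|_*$ to (a) and to (b). The same two facts prove (b) outright when $|\beta|\ge8q$.

For (b) with $|\beta|<8q$, apply Lemma A.3 to the tensor with entries
$$\langle b,\tilde B^V\chi^V_{\gamma_0}\chi^V_{\gamma_1}\cdots\chi^V_{\gamma_i}\rangle,\qquad|\gamma_0|=|\beta|,\quad|\gamma_n|=\ell_n.$$
By Lemma A.1(b), the $i$-th term contributes w.h.p. at most
$$Kw_{|\beta|}\lambda^i\max_{\ell'\le|\beta|+iq}M^V_{\ell'}(b).$$
Since $|\beta|+iq\le13q$, (W2) and Lemma B.1 bound this by $K\lambda\sqrt PD_V(b)$.

For (a), argue in the same way without $\gamma_0$. The term $i=1$ contributes at most $K\sum_\ell\lambda_\ell M^V_\ell\le KD_V$, by (W1). A term with $i\ge2$ contributes at most $K\lambda^i\max_{\ell'\le iq}M^V_{\ell'}$. Since $\lambda^i=\lambda^{i-1}w_{2q}$, this is $\preceq KD_V$ by (W2) and Lemma B.1. ∎

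We now verify the two conditions, writing $W=W_\alpha$.

*Condition (C1).* The first part follows from (5) and Lemma B.2(a). For the second part, write
$$B^W\chi_\beta^W=B^V\chi_\beta^W+(B^W-B^V)\chi^W_\beta.$$
Apply Lemma A.3 to the first term and Lemma B.2(b) to the second.

*Condition (C2).* Condition on $W$ and write
$$B^V\chi^V_\alpha=B^W\chi^V_\alpha+(B^V-B^W)\chi^V_\alpha.$$
Apply Lemma A.4(b) and (W3) to the first term. Apply Lemma B.2(b), with $V=WR_\alpha$, to the second. This gives
$$D_{V,\alpha}(b)\preceq K\|b\|_*+K\lambda\sqrt P\,D_W(b).$$
Fix one $K$ that works here and in (C1). For large $C_0$ we have $K\lambda\sqrt P\le1/(16K)$, which is (C2).

## C The matching algorithm

Let $\mathsf h_l(x)$ be the Hermite tensor, normalized so that $\langle\mathsf h_l(x),v^{\otimes l}\rangle=h_l(v\cdot x)$ for unit $v$. We first construct an unbiased estimator $\mathsf T$ of $T=\sum_kv_k^{\otimes4}$.

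- In case (a), let $\mathsf T$ be $y\,\mathsf h_L(x)/\hat\phi_L$ with $(L-4)/2$ pairs of indices traced out. Put $\tau=\sigma P^{(L-4)/4}$.
- In case (b), let $\tilde\phi=\phi-\hat\phi_2h_2$ and $\tilde y=y-\hat\phi_2(\|x\|^2-P)/\sqrt2$. Let $\mathsf T=\tilde y^2\,\mathsf h_4(x)/\mathbb E[\tilde\phi^2h_4]$ and $\tau=\sigma^2$. This is unbiased because the cross terms $\tilde\phi(v_k\cdot x)\tilde\phi(v_l\cdot x)$, $k\ne l$, contain only Hermite degrees at least $8$.

In both cases, hypercontractivity gives $\|\langle\mathsf T,A\rangle\|_{L^p}\le p^{O(1)}\tau\|A\|_F$.

We may assume $r\ge\log^{10}P$. Put $\gamma=\log^{-2}P$, $\beta=\log^{-4}P$ and $\epsilon=\beta\sqrt r/P^{3/2}$. In each round, $\hat T$ is the average of $\mathsf T$ over a fresh batch of $\tilde O(\tau^2/\epsilon^2)$ samples. By the Marcinkiewicz–Zygmund inequality, for each $A$ fixed before the batch,
$$|\langle\hat T-T,A\rangle|\le\epsilon\|A\|_F\tag{6}$$
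with probability $1-P^{-20}$. We use (6) for $\tilde O(P^2)$ tensors in total.

For a matrix $M$, contraction in two indices gives $T[M]=\sum_k\mu_k(M)v_kv_k^\top$, where $\mu_k(M)=v_k^\top Mv_k$.

### C.1 Initialization

Draw $u\sim\mathcal N(0,I_P)$ and let $u_k=u\cdot v_k$. With probability $1-o(1)$, we have $\|u\|^2\le2P$, and some index $j$ satisfies
$$\mu:=u_j^2\ge1,\qquad u_k^2\le(1-\gamma)\mu\quad(k\ne j).$$
To see the gap, condition on the second largest $|u_k|$, whose value $t$ is at most $2\sqrt{\log P}$ with probability $1-o(1)$. The hazard rate of $|\mathcal N(0,1)|$ at $z$ is at most $z+1$. So the largest value is below $(1+\gamma)t$ with probability $O(\gamma\log P)$. By symmetry, $j$ is uniform.

### C.2 Shrinking the contraction while preserving the gap

Start from $M_0=uu^\top$. In each of $\lceil\log_2P\rceil$ rounds, draw a standard Gaussian $U\in\mathbb R^{P\times r}$ and set
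$$M_{t+1}=\hat T[M_t]\,\Sigma,\qquad\Sigma=UU^\top/r.$$
We accumulate only the $P\times r$ matrix $\hat T[M_t]U$, and store $M_{t+1}$ as two such factors.

With probability $1-P^{-20}$, we have $\|U\|_{\mathrm{op}}\le3\sqrt P$ and $|v_k^\top\Sigma v_k-1|\le\beta$ for all $k$. Then $\|\Sigma v_k\|=O(\sqrt{P/r})$ and $\|\Sigma\|_F=O(P/\sqrt r)$. Apply (6) to $M_t\otimes v_k\otimes\Sigma v_l$ for all $k,l$. This gives
$$|\mu_k(M_{t+1})-\mu_k(M_t)|\le\beta|\mu_k(M_t)|+O(\beta/P)\|M_t\|_F,$$
$$\|M_{t+1}\|_F\le O(P/\sqrt r)\max_k|\mu_k(M_t)|+O(\beta)\|M_t\|_F.$$
By induction, $\|M_t\|_F\le2^{1-t}P+O(P\mu/\sqrt r)$ and $|\mu_k(M_t)-u_k^2|=O(t\beta\mu)$. The last iterate $M$ therefore satisfies
$$\|M\|_F=O(P\mu/\sqrt r),\qquad\mu_j(M)\ge\mu/2,\qquad|\mu_k(M)|\le(1-\gamma/2)\mu_j(M)\quad(k\ne j).$$

### C.3 Recovery of the direction

Start from $\hat v_0=u/\|u\|$ and iterate $\hat v_{t+1}\propto\hat T[M]\hat v_t$. By (6), each coordinate of $(\hat T-T)[M]\hat v_t$ in the basis $V$ is $O(\beta\mu/\sqrt P)$.

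Let $\vartheta_t$ be the tangent of the angle between $\hat v_t$ and the line through $v_j$, so $\vartheta_0\le\sqrt{2P}$. As long as $\vartheta_t\le\sqrt{2P}$,
$$\vartheta_{t+1}\le\frac{(1-\gamma/2)\vartheta_t+O(\beta)(1+\vartheta_t)}{1-O(\beta)(1+\vartheta_t)/\sqrt P}\le(1-\gamma/4)\vartheta_t+O(\beta).$$
After $O(\log^3P)$ rounds, $\vartheta_t=O(\beta/\gamma)=o(1)$.

The algorithm stores $O(rP)$ numbers, all polynomially bounded w.h.p. Rounding them to $O(\log P)$ bits adds at most $P^{-10}$ per round, which the error terms above absorb. The total number of samples is $\tilde O(\tau^2P^3/r)$, as claimed in (a) and (b). Given a good initialization, the failure probability is at most $P^{-10}$. By the coupon collector bound, $O(P\log P)$ copies find every direction. This proves Theorem 2.2. ∎

## D Proof of the main theorem

We may fix the learner's seed. We may also replace the true sample law by $\nu_V$, at negligible cost, since $N\le P^{O(1)}$.

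Appendix B verifies (C1) and (C2) with $K$ a power of $\log P$ independent of $C_0$. By (1) and the hypotheses,
$$\theta\sqrt{Ns}+\kappa s\le2\log^{-C_0/2}P\le\frac1{400K^2}$$
for large $C_0$. Apply Lemma 4.1 with $\alpha=k^4$, and put $t=\log^2P/\sqrt P$. Then
$$\Pr(|\hat v\cdot v_k|>t)\le\tfrac32\,\mathbb E\sum_c\pi^{W_\alpha}(c)\,\mathbf 1\{|\hat v(c)\cdot v_k|>t\}+e^{-\frac12\log^3P}.$$
Given $W_\alpha$, the vector $v_k$ is uniform. So the expectation is at most $2e^{-Pt^2/2}$. A union bound over $k$ proves Theorem 2.1. ∎

## E Induction on time scales

This appendix proves Lemma 4.1. Here $K$ is the fixed number in its statement, and $\delta=1/(8K)$.

A *node* is a pair (time, state), and the *distance* between two nodes is their time difference. Let $\mathsf M(z)$ be the $0$–$1$ matrix that sends each node before time $N$ to its successor on sample $z$. Put
$$G^V=(I-\nu_V\mathsf M)^{-1},\qquad b^V(z)=\mathsf M(z)G^V.$$
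Thus $G^V(a,c)$ is the probability of reaching $c$ from $a$, and $b^V_{ac}(z)$ is that probability given that the next sample is $z$. For fixed $a$, the functions $b^V_{ac}$ with $c$ at a fixed time are nonnegative and sum to at most $1$. Let $\pi^V(a)$ be the probability of visiting $a$.

Seminorms, maxima, positive parts and inequalities act on matrices entrywise. Write
$$G=G^V,\qquad\mathbf D=D_V(b^V),\qquad\mathbf S=\|b^V\|_*.$$
Every matrix below is upper triangular in time and has absolute row sums $P^{O(1)}$.

### E.1 The entropy estimate

**Lemma E.1.** *The matrix $E_0=(KG\mathbf S-\frac\delta8G)_+$ has negligible row sums.*

*Proof.* Let $g$ be admissible in $\|\cdot\|_*$, and put $\tilde g=g\,d\nu_0/d\nu_V$. Then $\nu_V\tilde g=0$ and $\nu_V|\tilde g|^p\le\frac{p!}2(6\theta^2)(3\kappa)^{p-2}$. Hence
$$\log\nu_Ve^{t\tilde g}\le\frac{3\theta^2t^2}{1-3\kappa t}\qquad\Big(0\le t<\frac1{3\kappa}\Big).$$
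For $b\ge0$, let $h(b)$ be the relative entropy of $b\,\nu_V/\nu_Vb$ with respect to $\nu_V$. The Donsker–Varadhan inequality, optimized over $t$, gives
$$\|b\|_*\le\nu_Vb\cdot\big(4\theta\sqrt{h(b)}+3\kappa h(b)\big).$$

Start the learner at $a$ and condition on reaching $c$, an event of probability $\gamma=G(a,c)$. A node $u$ earlier than $c$ is then visited with probability $p_u=G(a,u)G(u,c)/\gamma$. At $u$, the next sample has law $b^V_{uc}\nu_V/G(u,c)$. The chain rule gives $\sum_up_uh(b^V_{uc})=\log(1/\gamma)$, and $\sum_up_u\le N$. By Cauchy–Schwarz,
$$(G\mathbf S)(a,c)\le\gamma\big(4\theta\sqrt{N\log(1/\gamma)}+3\kappa\log(1/\gamma)\big),$$
where both sides vanish if $\gamma=0$.

If $\gamma\ge e^{-2s}$, the right side is at most $6\gamma(\theta\sqrt{Ns}+\kappa s)\le\gamma\delta/(8K)$, so $E_0(a,c)=0$. Otherwise it is at most $e^{-2s}$, by monotonicity on $[0,1/e]$. There are at most $N2^s$ nodes $c$ after $a$, and $s\ge P$. ∎

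### E.2 The resolvent identity

Put $X_\alpha=(\nu_{W_\alpha}-\nu_V)b^V$, $Z_\alpha=(\nu_{W_\alpha}-\nu_V)b^{W_\alpha}$ and $Z=\max_\alpha|Z_\alpha|$. The resolvent identity gives
$$G^{W_\alpha}=G(I+Z_\alpha),\qquad b^{W_\alpha}=b^V(I+Z_\alpha),\qquad Z_\alpha=X_\alpha(I+Z_\alpha).\tag{7}$$
Define the errors in (C1) and (C2) by
$$E_1=\max_\alpha\big(|X_\alpha|\vee D_{W_\alpha}(b^V)-K\mathbf D\big)_+,$$
$$E_2=\max_\alpha\Big(D_{V,\alpha}(b^{W_\alpha})-K\|b^{W_\alpha}\|_*-\tfrac1{16K}D_{W_\alpha}(b^{W_\alpha})\Big)_+.$$
The third identity in (7) gives
$$Z\le(K\mathbf D+E_1)(I+Z).\tag{8}$$
The second gives $D_{V,\alpha}(b^V)\le D_{V,\alpha}(b^{W_\alpha})+\mathbf DZ$. It also gives $S(b^{W_\alpha})\le S(b^V)(I+Z)$ for every seminorm $S$. Therefore
$$\mathbf D\le\big(K\mathbf S+\tfrac1{16}\mathbf D+E_1\big)(I+Z)+\mathbf DZ+E_2.\tag{9}$$

We measure errors with the node weights $\varpi=\pi^V\wedge\min_\alpha\pi^{W_\alpha}$. For a matrix $E\ge0$, let $E^{(n)}$ be its restriction to distances at most $n$, and put
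$$|E|_n=\mathbb E\sum_{a,c}\varpi(a)E^{(n)}(a,c).$$
Since $\varpi\le\pi^V$ and $\pi^VG\le(N+1)\pi^V$, (C1) makes $|E_1|_n$ and $|GE_1|_n$ negligible. Since $\varpi\le\pi^{W_\alpha}$, (C2) makes $|E_2|_n$ negligible. By Lemma E.1, so is $|E_0|_n$.

Below, $\lesssim$ hides a factor $P^{O(1)}$ that does not depend on $n$. Multiplying $E$ on the right by any of our matrices increases $|E|_n$ by at most such a factor.

### E.3 Proof of Lemma 4.1

Define
$$H=(G\mathbf D-\delta G)_+,\qquad H'=(G\mathbf D-2\delta G)_+\le H,\qquad\Gamma=(GZ-\tfrac13G)_+.$$
Let $\varepsilon=e^{-\log^3P}$ and $\eta_n=|H|_n+\varepsilon$. We show that $\eta_1\lesssim\varepsilon$ and $\eta_{2n}\lesssim\eta_n$.

**Base case.** At distance zero, $H=0$. At distance one, a product of two strictly triangular matrices vanishes. So there $G\mathbf D=\mathbf D$ and $G\mathbf S=\mathbf S$, and (9) gives
$$\tfrac{15}{16}\mathbf D\le\tfrac\delta8G+E_0+E_1+E_2.$$
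Hence $\eta_1\lesssim\varepsilon$.

**Step 1: small entries make resampling harmless.** Multiply (8) on the left by $G$. Since $2\delta K=1/4$,
$$GZ\le\tfrac14G+\tfrac14GZ+(KH'+GE_1)(I+Z).$$
Thus $\Gamma\le\frac43(KH'+GE_1)(I+Z)$, and
$$|\Gamma|_n\lesssim|H'|_n+\varepsilon.\tag{10}$$
Also, (7) gives $G^{W_\alpha}\ge G-GZ$. So
$$G\le\tfrac32G^{W_\alpha}+\tfrac32\Gamma\qquad\text{for every }\alpha.\tag{11}$$

**Step 2: propagating the weights.** Fix a node $m$, and sum over the nodes $a$ at one time not later than that of $m$. The sum $\sum_a\varpi(a)G(a,m)$ is at most $\pi^V(m)$. By (11), it is also at most $\frac32\pi^{W_\alpha}(m)+\frac32\sum_a\varpi(a)\Gamma(a,m)$ for every $\alpha$. Hence
$$\varpi G^{(n)}\le\tfrac32(N+1)\varpi+\tfrac32\varpi\Gamma^{(n)}.$$
For $E\ge0$ with polynomial row sums, and any $n'$, it follows that
$$|G^{(n)}E|_{n'}\lesssim|E|_{n'}+|\Gamma|_n.\tag{12}$$

**Step 3: doubling the interval.** Let $a,c$ be at a distance in $(n,2n]$, and let $m$ range over the nodes $n$ steps after $a$. Split the sum $(G\mathbf D)(a,c)=\sum_uG(a,u)\mathbf D(u,c)$ according to the time of $u$.

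If $u$ is earlier than the nodes $m$, then $b^V_{uc}=\sum_mb^V_{um}G(m,c)$, so $\mathbf D(u,c)\le\sum_m\mathbf D(u,m)G(m,c)$. Otherwise $G(a,u)=\sum_mG(a,m)G(m,u)$. Therefore
$$(G\mathbf D)(a,c)\le\sum_m\big[(G\mathbf D)(a,m)\,G(m,c)+G(a,m)\,(G\mathbf D)(m,c)\big].$$
It follows that $H'\le H^{(n)}G+G^{(n)}H^{(n)}$ at these distances. The same bound is immediate at distances up to $n$. By (12) and (10), $|H'|_{2n}\lesssim\eta_n$. Using (10) again, $|\Gamma|_{2n}\lesssim\eta_n$.

**Step 4: improving $2\delta$ back to $\delta$.** Multiply (9) on the left by $G$. Using $KG\mathbf S\le\frac\delta8G+E_0$ and $G\mathbf D\le2\delta G+H'$, we get
$$G\mathbf D\le\tfrac\delta4G+\tfrac{9\delta}4GZ+(E_0+2H'+GE_1)(I+Z)+GE_2.$$
Since $GZ\le\frac13G+\Gamma$, the first two terms are at most $\delta G+\Gamma$. Thus
$$H\le\Gamma+(E_0+2H'+GE_1)(I+Z)+GE_2.$$
By (12), $|GE_2|_{2n}=|G^{(2n)}E_2|_{2n}\lesssim\varepsilon+|\Gamma|_{2n}$. Together with Step 3, this gives $\eta_{2n}\lesssim\eta_n$.

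**Conclusion.** After $O(\log P)$ doublings, $\eta_N\le P^{O(\log P)}e^{-\log^3P}$. By (10), the same bound holds for $|\Gamma|_N$. The initial node $a_0$ has weight $\varpi(a_0)=1$, so row $a_0$ of (11) gives
$$\mathbb E\sum_c\big(\pi^V(c)-\tfrac32\pi^{W_\alpha}(c)\big)_+\le\tfrac32|\Gamma|_N\le e^{-\frac12\log^3P}.\qquad∎$$
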